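# How Much Do the Data Say About Pathway Weights? Information Bounds for the Grouped Normal-Exponential-Gamma Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the grouped normal-exponential-gamma (NEG) prior, the scale of each regression coefficient is determined by the weights of the pathways that contain it. We ask how many observations are needed to learn these weights. We assume that the data follow the hierarchical model with known shape $a$ and that the $p$ predictors are independent standard normal. There are finitely many, possibly overlapping, pathways, whose membership patterns identify the weights and have positive limiting frequencies. Under the unscaled prior, the relative weights can be estimated consistently if and only if the sample size $n$ is of larger order than $\log p$ for $a<1$, $\log^2p$ for $a=1$, $p^{1-1/a}\log p$ for $1<a<2$, and $\sqrt p$ for $a\ge2$. For $a>1$ we also find the exact local minimax variance when $n$ is above this threshold and $n=o(p)$, with $n=o(p/\sqrt{\log p})$ if $a=2$. It is attained by averaging squared marginal scores when $a\ge2$, and by counting large marginal scores when $1<a<2$.

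**Keywords:** Bayesian shrinkage estimation, Empirical Bayes, Fisher information, Heavy tails, Pathway analysis

## 1 Introduction

A genomic study is often too small to resolve the effects of single genes, and its findings are then summarized by pathways. The hope is that many weak pieces of evidence add up to a reliable statement about a group. Hierarchical priors express this hope by giving each pathway a parameter that governs the shrinkage of its members.

Rockova and Lesaffre (2014) proposed such a model. They regress the scales of the NEG prior (Griffin and Brown 2011) on a pathway loading matrix and read the fitted weights as measures of pathway importance. Their application fits 103 pathway weights, through 1533 unobserved gene effects, to 50 patients. Their asymptotic theory concerns the gene effects. We ask how much information reaches the second regression layer.

Several neighboring problems are understood. For dense effects and Gaussian predictors, the proportion of explained variance can be estimated at the rate $\sqrt p/n$ (Dicker 2014), and this rate is minimax (Verzelen and Gassiat 2018). Finucane et al. (2015) divide the explained variance among overlapping annotations by regressing squared marginal scores. Azriel et al. (2025) study related heritability estimators under a kurtosis condition, and report from simulations that they deteriorate under heavy tails. For parametric priors with all moments finite, Lee and Deb (2026) show that variational empirical Bayes is efficient when $p=o(n^{2/3})$. For a nonparametric class of priors, Fan et al. (2026) obtain the sample complexity $p^{1-o(1)}$. Rognon-Vael et al. (2025) study the gain in variable selection from penalties learned on disjoint blocks. To our knowledge, neither the efficiency bound nor the required sample size has been determined for the group scales of a polynomially tailed prior when $n\ll p$.

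We answer these questions for independent Gaussian predictors, a correctly specified hierarchy and a fixed identifiable set of large pathways. The answer changes at the shape values $a=1$ and $a=2$, where the gene effects lose their second and fourth moments. For $a\ge2$, the familiar $\sqrt p$ observations are needed. For $a<2$, far fewer suffice, because the largest effects reveal the weights. For $a>1$ and $n=o(p)$, with a logarithmic restriction at $a=2$, we obtain the exact efficiency bound for the relative weights and attain it from marginal scores alone. For $1<a<2$, the efficient procedure counts the significant genes with each membership pattern. This is a form of over-representation analysis, which is often criticized for its use of a cutoff (see Goeman and Bühlmann 2007).

The main difficulty is that the marginal likelihood is a $p$-dimensional integral. We write its score as the posterior mean of a quadratic form plus nearly uncorrelated scalar scores, and compute their variance under the prior. The scalar variables come from moving part of the Gaussian noise into one coefficient at a time. A simultaneous version of this device appears in Fan et al. (2023), following Bauerschmidt and Bodineau (2019). The contrast between quadratic and counting statistics is familiar from signal detection, as is the second moment method that we use for $a\le1$ (Donoho and Jin 2004; Ingster et al. 2010).

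Section 2 formulates the model and Section 3 treats a scalar version of it. Section 4 proves the information bound and Section 5 attains it. Section 6 gives the sample size thresholds. Section 7 applies the results to the rescaled prior, and Section 8 contains a discussion.

## 2 Model Formulation

Let $Z_j\in\{1\}\times\{0,1\}^q$ contain an intercept and the pathway memberships of gene $j$. Let $b=(b_0,\dots,b_q)'$ be a vector of positive weights. With the inverse link, the model of Rockova and Lesaffre (2014) is

$$
Y\mid X,\beta\sim \mathrm N_n(X\beta,\sigma^2 I),\quad
\beta_j\mid\tau_j\sim \mathrm N(0,g\sigma^2\tau_j^2),\quad
\tau_j^2\mid\lambda_j\sim\mathrm{Exp}(\lambda_j^2),\quad
\lambda_j^2\sim\Gamma(a,1/Z_j'b),
$$

independently over $j$. The exponential law is parametrized by its rate, and the gamma law by its shape and scale. The unscaled prior has $g=1$ and the rescaled prior has $g=n^{-2}$.

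Throughout, the entries of $X$ are independent $\mathrm N(0,1)$ variables, independent of $\beta$. The shape $a$ is fixed and known, and $(b,\sigma)$ is unknown. Probabilities refer to the joint law of $(X,\beta,Y)$.

Integrating out the $\lambda_j$ gives

$$
\beta_j=\sqrt{\theta_j}\,\xi_j,\qquad \theta_j=g\sigma^2Z_j'b,\qquad \xi_j\mid T_j\sim\mathrm N(0,T_j),\qquad \mathsf P(T_j>t)=(1+t)^{-a}.
$$

Write $x_j$ for the columns of $X$ and put $t_j=\theta_jT_j$. Then

$$
Y\mid X,T\sim\mathrm N_n(0,\Sigma),\qquad \Sigma=\sigma^2I+\sum_jt_jx_jx_j'. \tag{1}
$$

For $a>1$ we set

$$
\bar a=\min(a,2),\qquad \mu=\mathsf ET_j=\frac1{a-1},\qquad v=\mathsf{Var}(Y_1)=\sigma^2+\mu\sum_j\theta_j,\qquad s_j=\frac{n\theta_j}{v}.
$$

The results on estimation use the following condition. The information bound of Section 4 does not need it.

**Condition Z.** *The number $q\ge1$ is fixed. The $Z_j$ take their values in a fixed set $\{Z_{(r)}\}$ that spans $\mathbb R^{q+1}$. The class $\mathcal Q_r=\{j:Z_j=Z_{(r)}\}$ has size $p_r$, where $p_r/p\to\pi_r>0$ as $p\to\infty$.*

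The spanning requirement says that $b$ is determined by the values $Z_j'b$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Some Properties of the NEG Prior

Let $a>1$ in this section. Denote the $\mathrm N(0,t)$ density by $\varphi_t$, and write $\varphi=\varphi_1$. An effect $\sqrt s\,\xi$ observed in standard normal noise gives a variable $W$ with density $f_s=\mathsf E\varphi_{1+sT}$. Put

$$
F_\lambda(s)=\mathsf P(|W|>\lambda),\qquad m_a=\int|x|^{2a}\varphi(x)\,dx=\frac{2^a\Gamma(a+1/2)}{\sqrt\pi}.
$$

The information contributed by one gene will turn out to be

$$
i_a(s)=\begin{cases}\dfrac{a^{2-a}\,\Gamma(a+1/2)}{\sqrt\pi}\left(\dfrac{s}{\log(1/s)}\right)^{a},&1<a<2,\\[3mm]
\dfrac{s^2}{2(a-1)^2},&a\ge2.\end{cases} \tag{2}
$$

**Lemma 3.1.** *As $s\to0$ and $\lambda\to\infty$, in any manner,*

$$
sF_\lambda'(s)=(1+o(1))\,a\,m_as^a\lambda^{-2a}+O(s\lambda e^{-\lambda^2/3}).
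$$

*Proof.* Differentiation gives

$$
sF_\lambda'(s)=\mathsf E\left[\frac{sT}{1+sT}\,x\varphi(x)\right],\qquad x=\frac{\lambda}{\sqrt{1+sT}}.
$$

The event $sT\le1/2$ contributes at most $\mu s\lambda e^{-\lambda^2/3}$. On its complement, use the density $as^a(s+y)^{-a-1}$ of $y=sT$ and substitute $y=\lambda^2u$. Then $1/(3u)\le x^2\le1/u$. After removing the factor $as^a\lambda^{-2a}$, the integrand is bounded by $u^{-a-3/2}e^{-1/(6u)}$. It converges to $u^{-a-3/2}\varphi(u^{-1/2})$, whose integral is $m_a$. ∎

Next consider increasing $s$ while decreasing the noise so that $\mathsf{Var}(W)$ is unchanged. The score for $\log s$ is then the even function

$$
R_s=\Delta_s/f_s,\qquad \Delta_s=\frac s2\,\mathsf E\big[(T-\mu)\varphi''_{1+sT}\big]. \tag{3}
$$

**Lemma 3.2.** *We have $\mathsf ER_s(W)=0$. As $s\to0$:*

*(a) $\mathsf E|R_s(W)|=O(s^{a'})$ for every $a'\in(1,\bar a)$;*

*(b) $\mathsf ER_s(W)^2\le(1+o(1))\,i_a(s)$ if $a<2$, and $\mathsf ER_s(W)^2=o(s^2)$ if $a\ge2$.*

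*Proof.* Clearly $\int\Delta_s=0$. Since $\mathsf E(T-\mu)=0$, we may replace $\varphi''_{1+sT}$ in (3) by $\varphi''_{1+sT}-\varphi''$. The $L^1$ and supremum norms of this difference are at most $C\min(sT,1)\le C(sT)^{a'-1}$. Both norms of $\Delta_s$ are therefore $O(s^{a'})$, which proves (a).

Fix $\varepsilon\in(0,1/2)$ and let $\lambda^2=2(\bar a-\varepsilon)\log(1/s)$. For small $s$ we have $f_s\ge\varphi/2$. Hence, for $a'$ close enough to $\bar a$,

$$
\int_{|w|\le\lambda}\Delta_s^2/f_s\le Cs^{2a'}e^{\lambda^2/2}=Cs^{2a'-\bar a+\varepsilon}=o(i_a(s)).
$$

On $|w|>\lambda$, use the heat equation to write

$$
R_s=\ell_s-\frac{\mu s}{2}\frac{f_s''}{f_s},\qquad \ell_s=s\,\partial_s\log f_s .
$$

Writing $W=\sqrt{1+sT}\,\zeta$ with $\zeta$ standard normal, we have $(f_s''/f_s)(W)=\mathsf E[(\zeta^2-1)/(1+sT)\mid W]$. This variable has a bounded fourth moment, and $\mathsf P(|W|>\lambda)\to0$. The second term thus has squared norm $o(s^2)$ on this region.

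Differentiating the density of $sT$ gives

$$
\ell_s(W)=\mathsf E\left[a-\frac{a+1}{1+T}\,\Big|\,W\right]\le a.
$$

Normal scale families have monotone likelihood ratio in $|w|$, so $\ell_s$ is nondecreasing in $|w|$. Also $\ell_s(2)>0$ for small $s$, because $\partial_sf_s(2)\to\mu\varphi''(2)/2>0$. Thus $0\le\ell_s\le a$ on $|w|>\lambda$, and Lemma 3.1 gives

$$
\int_{|w|>\lambda}\ell_s^2f_s\le a\,sF_\lambda'(s)=(1+o(1))a^2m_as^a\lambda^{-2a}+O\big(\lambda s^{1+2(\bar a-\varepsilon)/3}\big).
$$

The exponent in the remainder exceeds $\bar a$. The main term is $o(s^2)$ if $a\ge2$, and is asymptotic to $\{a/(a-\varepsilon)\}^a\,i_a(s)$ if $a<2$. Letting $\varepsilon\downarrow0$ proves (b). ∎

## 4 Information About the Pathway Weights

In this section $\theta_1,\dots,\theta_p$ are arbitrary positive numbers, so any loading matrix and any link function are allowed. For $d\in\mathbb R^p$, let $\mathcal I(d)$ be the Fisher information in $(Y,X)$ at $\delta=0$ for the path

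$$
\theta_j(\delta)=\theta_j(1+\delta d_j),\qquad \sigma^2(\delta)=\sigma^2-\delta\mu\sum_jd_j\theta_j. \tag{4}
$$

This path holds the total variance $v$ fixed.

**Theorem 4.1.** *Let $a>1$ and $s=\max_js_j$. Consider a sequence of models with*

$$
\frac{\max_j\theta_j}{\min_j\theta_j}=O(1),\qquad s\to0,\qquad \log\frac1s+\log\frac v{\sigma^2}=o(n). \tag{5}
$$

*Then, uniformly in $d\in\mathbb R^p$,*

$$
\mathcal I(d)\le(1+o(1))\sum_{j=1}^pd_j^2\,i_a(s_j).
$$

By rescaling $Y$ we may take $v=n$, so that $\theta_j=s_j$ and $ps\le Cn$. Let $\Sigma_{jk}$ be the matrix (1) with terms $j$ and $k$ omitted, where $j=k$ is allowed. For $j\ne k$, let $\rho_{jk}$ be the cosine of the angle between $x_j$ and $x_k$ in the inner product given by $\Sigma_{jk}^{-1}$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *Assume (5) and $v=n$, and fix $\varepsilon>0$. For large $n$, uniformly in $j$ and $k$:*

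*(a) $\Sigma_{jk}\succeq(1-\varepsilon)nI$ with probability at least $1-e^{-cn}$;*

*(b) if $j\neq k$, then $\mathsf E\rho_{jk}^2\le C/n$ and $\mathsf P(|\rho_{jk}|>\varepsilon)\le e^{-cn}$.*

*Proof of Theorem 4.1.* Take $v=n$ and $\|d\|=1$. By (5), each of $p$, $1/s$ and $1/\sigma^2$ is at most $e^{o(n)}$. Terms bounded by $e^{-cn+o(n)}$ are therefore $o(i_a(s))$, and we call them negligible. Note also that $\sum_jd_j^2i_a(s_j)\asymp i_a(s)$.

*Step 1: splitting the score.* For a symmetric matrix $B$ depending on $(X,T)$, define

$$
Q(B)=\tfrac12\{Y'\Sigma^{-1}B\Sigma^{-1}Y-\operatorname{tr}(\Sigma^{-1}B)\},
\quad\text{so that}\quad
\mathsf E[Q(B)^2\mid X,T]=\tfrac12\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_F^2 .
$$

The score of (4) is $\mathsf E[Q(\dot\Sigma)\mid Y,X]$, where $\dot\Sigma=\sum_jd_js_j(T_jx_jx_j'-\mu I)$. Differentiation under the integral is valid because, in each fixed model, $\pm\dot\Sigma$ is bounded by a nonrandom multiple of $\Sigma$. Write

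$$
Q(\dot\Sigma)=Q(A)+\sum_jd_jD_j,\qquad A=\mu\sum_jd_js_j(x_jx_j'-I),\qquad D_j=s_j(T_j-\mu)Q(x_jx_j').
$$

We have $\mathsf E\|A\|_F^2=n(n+1)\mu^2\sum_jd_j^2s_j^2$. By Lemma 4.1(a), $\Sigma\succeq(1-\varepsilon)nI$ outside an event of exponentially small probability. That event contributes a negligible amount, by $\Sigma\succeq\sigma^2I$ and the Cauchy–Schwarz inequality. Hence

$$
\mathsf EQ(A)^2\le(1+o(1))\frac{\mu^2}2\sum_jd_j^2s_j^2. \tag{6}
$$

*Step 2: replacing $D_j$ by a scalar score.* Fix $\kappa>1$ and let $\mathcal G_j=\{x_j'\Sigma_{jj}^{-1}x_j<\kappa\}$. This event depends only on $(X,T_{-j})$. By Lemma 4.1(a) and the concentration of $\|x_j\|^2$, its complement has probability at most $e^{-cn}$.

On $\mathcal G_j$ the matrix $\Sigma_{jj}-x_jx_j'/\kappa$ is positive definite. Given $(X,T)$, we can therefore generate $Y$ in two stages:

$$
w_j\sim\mathrm N(0,1+\kappa t_j),\qquad Y\mid w_j\sim\mathrm N_n\big(x_jw_j/\sqrt\kappa,\ \Sigma_{jj}-x_jx_j'/\kappa\big). \tag{7}
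$$

Let $h(y\mid w)$ be the density in the second stage. It does not involve $T_j$. The density of (1) equals $\varphi_\Sigma(y)=\int h(y\mid w)\varphi_{1+\kappa t_j}(w)\,dw$. Differentiate this identity in $t_j$, multiply by $s_j(T_j-\mu)$ and average over $T_j$. The result is

$$
\mathsf E_{T_j}\big[\varphi_\Sigma(y)D_j(y)\big]=\int h(y\mid w)\Delta_{\kappa s_j}(w)\,dw .
$$

Divide by $\int h(y\mid w)f_{\kappa s_j}(w)\,dw$ and put $R_j=R_{\kappa s_j}(w_j)$. We obtain

$$
\mathsf E[D_j\mid Y,X,T_{-j}]=\mathsf E[R_j\mid Y,X,T_{-j}]\qquad\text{on }\mathcal G_j. \tag{8}
$$

To define all the $w_j$ together, draw them independently given $(Y,X,T)$ from the conditional laws implied by (7). On $\mathcal G_j^c$, draw $w_j\sim\mathrm N(0,1+\kappa t_j)$ independently of $Y$. Then $w_j\mid X,T\sim\mathrm N(0,1+\kappa t_j)$ in every case.

The variables $(D_j-R_j)\mathbf 1_{\mathcal G_j^c}$ have negligible $L^2$ norm, even after summation over $j$. Indeed, $R_j$ is independent of $\mathcal G_j$, and $t_jx_j'\Sigma^{-1}x_j\le1$ gives

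$$
\mathsf E[D_j^2\mid X,T]\le(1+\mu s\|x_j\|^2/\sigma^2)^2.
$$

Conditional expectation is a contraction in $L^2$, so (8) yields

$$
\mathcal I(d)^{1/2}\le\|Q(A)\|_2+\Big\|\sum_jd_jR_j\Big\|_2+o\big(i_a(s)^{1/2}\big). \tag{9}
$$

*Step 3: correlations of the $w_j$.* Given $(X,T)$, the vector $(w_j)$ is Gaussian. Each $w_j$ is a multiple of $x_j'\Sigma^{-1}Y$ plus its own independent noise. Let $G$ be the Gram matrix of $x_j,x_k$ for $\Sigma_{jk}^{-1}$. By the Woodbury identity, the covariance matrix of $(x_j'\Sigma^{-1}Y,\ x_k'\Sigma^{-1}Y)$ is

$$
\{G^{-1}+\operatorname{diag}(t_j,t_k)\}^{-1}.
$$

Inverting a $2\times2$ covariance matrix preserves its absolute correlation, and adding a positive diagonal reduces it. The conditional correlation $\varrho$ of $w_j$ and $w_k$ therefore satisfies $|\varrho|\le|\rho_{jk}|$.

*Step 4: correlations of the $R_j$.* The conditional mean $\mathsf E[R_j\mid X,T]$ is a centered function of $T_j$ alone. Thus $\mathsf ER_jR_k=\mathsf E\,\mathsf{Cov}(R_j,R_k\mid X,T)$ for $j\ne k$.

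Let $\alpha_{jm}$ be the coefficients of the even function $\Psi_j(x)=R_{\kappa s_j}(\sqrt{1+\kappa t_j}\,x)$ in the orthonormal Hermite basis. For $0<\eta<1$, Gaussian hypercontractivity (Nelson 1973) states that

$$
\sum_m\eta^m\alpha_{jm}^2\le\|\Psi_j\|_{1+\eta}^2,
$$

where the norm is taken under $\mathrm N(0,1)$. Since $\alpha_{j1}=0$, Mehler's formula gives, when $|\rho_{jk}|\le\eta$,

$$
|\mathsf{Cov}(R_j,R_k\mid X,T)|=\Big|\sum_{m\ge2}\varrho^m\alpha_{jm}\alpha_{km}\Big|\le\frac{\rho_{jk}^2}{\eta^2}\|\Psi_j\|_{1+\eta}\|\Psi_k\|_{1+\eta}.
$$

Otherwise we bound the covariance by $\|\Psi_j\|_2\|\Psi_k\|_2$.

The variables $\rho_{jk}$, $T_j$ and $T_k$ are independent. Lemma 3.2 gives $\mathsf E|R_j|^{1+\eta}\le\mathsf E|R_j|+\mathsf ER_j^2=O(s^{a'})$. By Jensen's inequality and Lemma 4.1(b),

$$
|\mathsf ER_jR_k|\le Cn^{-1}s^{2a'/(1+\eta)}+Ce^{-cn}.
$$

Since $(\sum_j|d_j|)^2\le p\le Cn/s$, the off-diagonal terms contribute $O(s^{2a'/(1+\eta)-1})$ and a negligible amount. As $2\bar a-1>\bar a$, we can choose $a'$ and $\eta$ so that this exponent exceeds $\bar a$. Therefore

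$$
\mathsf E\Big(\sum_jd_jR_j\Big)^2=\sum_jd_j^2\,\mathsf ER_j^2+o(i_a(s)). \tag{10}
$$

If $a\ge2$, then (10) is $o(s^2)$ by Lemma 3.2(b), and (6) and (9) prove the theorem. If $a<2$, then (6) is $o(i_a(s))$, while (10) is at most $(\kappa^a+o(1))\sum_jd_j^2i_a(s_j)$. Letting $\kappa\downarrow1$ completes the proof. ∎

**Remark 4.1.** *Suppose that (5) holds, $n=o(p)$, and pathway $k$ has $m$ genes. Varying $b_k/b_0$ with $v$ and the other $g\sigma^2b_l$ held fixed gives $d_j=Z_{jk}b_0/Z_j'b\in[0,1]$. The information about this ratio is thus $O\{m\,i_a(n/p)\}$, however many other pathways there are. For $a\ge2$ it is bounded whenever $n=O(p/\sqrt m)$.*

We will combine Theorem 4.1 with the van Trees inequality (Gill and Levit 1995). Let $\varpi$ be a continuously differentiable, compactly supported prior density with finite Fisher information. Let $\mathcal I_e$ be the information of the model in a direction $e$. Then, for a continuously differentiable target $\psi$ and any estimator $\hat\psi$,

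$$
\mathsf E(\hat\psi-\psi)^2\ge\frac{(\mathsf E\,\partial_e\psi)^2}{\mathsf E\,\mathcal I_e+\mathsf E(\partial_e\log\varpi)^2}, \tag{11}
$$

where the expectations include the prior.

## 5 Efficient Estimation from Marginal Scores

### 5.1 The Marginal Scores

Let $z_j=x_j'Y/\|Y\|$ and $V=\sigma^2+\|\beta\|^2$. Up to one common random factor, the scores follow a sequence model exactly.

**Lemma 5.1.** *For every $a>0$ we can write $z=\zeta+\Lambda\beta$, where $\zeta\sim\mathrm N_p(0,I)$ is independent of $\beta$, and the scalar $\Lambda$ satisfies $\Lambda\sqrt{V/n}\to1$ in probability as $n\to\infty$.*

*Proof.* Put $u=\beta/\sqrt V$ and $\tilde Y=Y/\sqrt V$. Regressing the rows of $X$ on $\tilde Y$ gives

$$
X=\tilde Yu'+\tilde X(I-uu')^{1/2},
$$

where $\tilde Y$ and $\tilde X$ are standard Gaussian and $\beta,\tilde Y,\tilde X$ are independent. Set $\zeta=\tilde X'\tilde Y/\|\tilde Y\|$. We have $(I-uu')^{1/2}=I-c_uuu'$ with $c_u\in[1/2,1]$. Hence $z=\zeta+(\|\tilde Y\|-c_uu'\zeta)u$. Finally, $\|\tilde Y\|/\sqrt n\to1$ in probability and $u'\zeta=O_P(1)$. ∎

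### 5.2 The Estimator

Let $a>1$ and assume Condition Z. We use the normalized weights $\gamma=pg\sigma^2b/v$, for which $s_j=(n/p)Z_j'\gamma$. For any $g$, the pair $(b,\sigma)$ is equivalent to $(\gamma,v)$. Besides positivity, the only constraint is that the explained proportion of variance, $\mu p^{-1}\sum_jZ_j'\gamma$, is below one.

Let $s_{(r)}$ be the common value of $s_j$ on $\mathcal Q_r$. If $a\ge2$, estimate it by

$$
\hat s_r=\frac{a-1}{p_r}\sum_{j\in\mathcal Q_r}(z_j^2-1).
$$

If $1<a<2$, put $L=\log(p/n)$ and $\lambda^2=2a(L+\log L)$, and solve

$$
F_\lambda(\hat s_r)=p_r^{-1}\,\#\{j\in\mathcal Q_r:|z_j|>\lambda\}.
$$

In both cases let

$$
\hat\gamma=\operatorname*{argmin}_\gamma\sum_rp_r\,\hat s_r^{\,\bar a-2}\Big(\hat s_r-\frac npZ_{(r)}'\gamma\Big)^2 .
$$

If these steps fail to give positive values, define $\hat\gamma$ arbitrarily. For $a\ge2$ this is the regression of Finucane et al. (2015), specialized to independent predictors.

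Our target is a continuously differentiable function with $\psi(tb)=\psi(b)$ for all $t>0$, such as $b_k/b_0$. Then $\psi(b)=\psi(\gamma)$. Define

$$
N=p\,i_a(n/p),\qquad J(\gamma)=\sum_r\pi_r(Z_{(r)}'\gamma)^{\bar a-2}Z_{(r)}Z_{(r)}',\qquad \mathcal V(\gamma)=\nabla\psi(\gamma)'J(\gamma)^{-1}\nabla\psi(\gamma).
$$

**Theorem 5.1.** *Assume Condition Z, $a>1$, $n=o(p)$ and $N\to\infty$. If $a=2$, assume also that $n\sqrt{\log p}=o(p)$. Let $\gamma^0$ have positive entries and satisfy $\mu\sum_r\pi_rZ_{(r)}'\gamma^0\le1$.*

*(a) Along every sequence of parameters with $\gamma\to\gamma^0$,*

$$
\sqrt N\{\psi(\hat\gamma)-\psi(b)\}\to\mathrm N(0,\mathcal V(\gamma^0))\quad\text{in distribution}.
$$

*(b) With the infimum taken over all estimators based on $(Y,X)$,*

$$
\lim_{\delta\downarrow0}\ \lim_{K\to\infty}\ \liminf_{p\to\infty}\ \inf_{\hat\psi}\ \sup_{(b,\sigma):\,\|\gamma-\gamma^0\|<\delta}\mathsf E\min\big\{N(\hat\psi-\psi(b))^2,K\big\}=\mathcal V(\gamma^0).
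$$

*Proof.* (a) The scores are scale invariant, so take $v=n$. The law of large numbers gives $V/n\to1$, and hence $\Lambda\to1$ in probability. We claim that, jointly in $r$ and with independent limits,

$$
\frac{\sqrt{p_r\,i_a(s_{(r)})}}{s_{(r)}}\,\big(\hat s_r-\Lambda^2s_{(r)}\big)\to\mathrm N(0,1). \tag{12}
$$

Suppose first that $a\ge2$. With bars denoting averages over $\mathcal Q_r$,

$$
\mu(\hat s_r-\Lambda^2s_{(r)})=\overline{\zeta^2-1}+2\Lambda\sqrt{s_{(r)}}\;\overline{\zeta\xi}+\Lambda^2s_{(r)}(\overline{\xi^2}-\mu).
$$

The second term is $o_P(p^{-1/2})$. For $a>2$ we have $\overline{\xi^2}-\mu=O_P(p^{-1/2})$. For $a=2$, truncating $\xi_j^2$ at $\sqrt p\log p$ gives $O_P(\sqrt{\log p/p})$. In both cases the third term is $o_P(p^{-1/2})$. The central limit theorem for the first term gives (12).

Suppose next that $a<2$. Our threshold satisfies $F_\lambda(0)\le\lambda^{-1}\{n/(pL)\}^a$. Lemma 3.1 and its integrated form then show that, uniformly for $s\asymp n/p$,

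$$
sF_\lambda'(s)\sim aF_\lambda(s),\qquad a^2F_\lambda(s)\sim i_a(s). \tag{13}
$$

Define the centered count

$$
U_r(x)=\#\{j\in\mathcal Q_r:|\zeta_j+x\beta_j|>\lambda\}-p_rF_\lambda(x^2s_{(r)}).
$$

The $U_r(1)$ are independent centered binomials, with variances asymptotic to $p_rF_\lambda(s_{(r)})\asymp N\to\infty$.

To replace $1$ by $\Lambda$, choose $\delta_p\to0$ with $\mathsf P(|\Lambda-1|>\delta_p)\to0$, and put $\tilde\zeta_j=\operatorname{sign}(\beta_j)\zeta_j$. The event being counted is the disjoint union of

$$
\{\tilde\zeta_j+x|\beta_j|>\lambda\}\qquad\text{and}\qquad\{\tilde\zeta_j+x|\beta_j|<-\lambda\}.
$$

Each family is nested in $x$. The second event has probability at most $F_\lambda(0)=o(N/p)$. By (13), the probability of the first then varies by $o(N/p)$ over $|x-1|\le\delta_p$.

For nested events whose probabilities vary by $\epsilon\le1/2$, the centered count oscillates by $O_P(\sqrt{p\epsilon})$. This follows from Doob's inequality, since the uniform empirical process at $t$, divided by $1-t$, is a martingale. Hence

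$$
p_r\{F_\lambda(\hat s_r)-F_\lambda(\Lambda^2s_{(r)})\}=U_r(\Lambda)=U_r(1)+o_P(\sqrt N).
$$

The binomial central limit theorem, the mean value theorem and (13) now give (12).

Since $p_ri_a(s_{(r)})\sim N\pi_r(Z_{(r)}'\gamma^0)^{\bar a}$, the weights defining $\hat\gamma$ are asymptotically proportional to the inverse variances of the $\hat s_r$. Thus $\sqrt N(\hat\gamma-\Lambda^2\gamma)\to\mathrm N(0,J(\gamma^0)^{-1})$. Finally, $\psi(\hat\gamma)=\psi(\hat\gamma/\Lambda^2)$, and the delta method proves (a).

(b) The upper bound follows from (a), a subsequence argument and the continuity of $\mathcal V$.

For the lower bound, choose $\gamma^1=t\gamma^0$ with $t<1$ inside the neighborhood, and set $e=J(\gamma^1)^{-1}\nabla\psi(\gamma^1)$. Hold $v$ fixed and consider $\gamma=\gamma^1+xe/\sqrt N$ for $|x|\le M$. On this path $v/\sigma^2$ is bounded, and $N\to\infty$ forces $n\ge p^{1-1/\bar a}$ eventually. So (5) holds.

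By Theorem 4.1, the information about $x$ is at most $e'J(\gamma^1)e+o(1)=\mathcal V(\gamma^1)+o(1)$, uniformly on the path. The derivative of $\sqrt N\psi$ in $x$ also tends to $\mathcal V(\gamma^1)$. With the prior proportional to $\cos^2\{\pi x/(2M)\}$, inequality (11) gives

$$
\liminf N\,\mathsf E(\hat\psi-\psi)^2\ge\frac{\mathcal V(\gamma^1)^2}{\mathcal V(\gamma^1)+\pi^2/M^2}.
$$

Projecting $\hat\psi$ onto the range of $\psi$ along the path reduces its error and makes $N(\hat\psi-\psi)^2\le CM^2$. The same bound therefore holds for the truncated loss when $K\ge CM^2$. Let $K\to\infty$, then $M\to\infty$, and then $\delta\downarrow0$. ∎

**Remark 5.1.** *The formula for $N$ changes abruptly at $a=2$. There the counts carry information of order $n^2/(pL^2)$, which is already smaller than the order $n^2/p$ carried by the squares.*

## 6 Sample Size Requirements

We now allow every $a>0$. Define

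$$
n_a(p)=\begin{cases}\log p,&0<a<1,\\ \log^2p,&a=1,\\ p^{1-1/a}\log p,&1<a<2,\\ \sqrt p,&a\ge2.\end{cases}
$$

**Theorem 6.1.** *Assume Condition Z and $g=1$. There is a sequence of estimators of $b/b_0$ that is consistent for every $b\in(0,\infty)^{q+1}$ and $\sigma>0$ if and only if $n/n_a(p)\to\infty$. For $a>1$, the condition remains necessary when $\sigma$ is known.*

For $a\le1$ the variance $v$ is infinite, and Theorem 4.1 does not apply. We use the following lemma, proved in Appendix B.

**Lemma 6.1.** *Assume Condition Z, $g=1$, $a\le1$ and $n=O(n_a(p))$. Let $\bar{\mathsf P}_b$ be the law of $(Y,X)$ when $\sigma$ has a fixed prior with continuous positive density. There are probability measures $\mathsf P_*$, not depending on $b$, such that for each $b$ there is $c(b)>0$ with*

$$
\bar{\mathsf P}_b(E)\ge c(b)\,\mathsf P_*(E)-o(1),
$$

*uniformly over events $E$.*

*Proof of Theorem 6.1. Sufficiency for $a>1$.* Discard observations so that $n\le p^{3/4}$. Then $N\asymp(n/n_a)^{\bar a}\to\infty$ and $\gamma\to b/(\mu\sum_r\pi_rZ_{(r)}'b)$. Apply Theorem 5.1(a) to each ratio $b_k/b_0$.

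*Necessity for $a>1$.* Suppose that $n\le Cn_a$ along a subsequence. Adding observations, we may take $n=\lceil Cn_a\rceil$. Fix $\sigma$, and give $b$ a prior as in (11), supported on a box in the positive orthant. Take

$$
\psi=b_1/b_0,\qquad e=\Big(-p^{-1}\sum_jZ_{j1},\,1,\,0,\dots,0\Big)'.
$$

Then $\partial_e\psi\ge1/b_0$ and $\sum_jZ_j'e=0$. Moving $b$ in the direction $e$ with $\sigma$ fixed is therefore a path of the form (4), with bounded $d_j=Z_j'e/Z_j'b$. Theorem 4.1 gives

$$
\mathcal I_e\le C\sum_ji_a(s_j) \tag{14}
$$

uniformly on the box. The right side is bounded, so by (11) the Bayes risk stays away from zero. A consistent estimator, clipped to the range of $\psi$ on the box, would have Bayes risk tending to zero by dominated convergence.

*Sufficiency for $a\le1$.* Take $\sigma=1$, since the scores are scale invariant. Put $\omega=1$ if $a<1$ and $\omega=\log p$ if $a=1$, so that $n_a=\omega\log p$. Conditioning on the normal factor of $\xi$ shows that $\mathsf P(\xi^2>x)\sim m_ax^{-a}$. The stable limit theorem for $a<1$, and the weak law for $a=1$, show that $V/(\omega p^{1/a})$ is bounded away from zero and infinity in probability.

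Let $M=(n/n_a)^{1/4}\to\infty$, discarding observations so that $M\le\log p$. Let $C_r$ count the $j\in\mathcal Q_r$ with $|z_j|>\lambda=2M\sqrt{\log p}$. With probability tending to one, $\max_j|\zeta_j|\le\lambda/M$. By Lemma 5.1, $C_r$ then lies between the two counts of

$$
\beta_j^2>(1\pm1/M)^2\lambda^2/\Lambda^2 .
$$

Here $\lambda^2/\Lambda^2=\Xi\,p^{1/a}/M^2$, where $\Xi$ is bounded away from zero and infinity in probability. For fixed $y>0$, Chebyshev's inequality gives

$$
M^{-2a}\,\#\{j\in\mathcal Q_r:\beta_j^2>yp^{1/a}/M^2\}\to m_a\pi_r(Z_{(r)}'b)^ay^{-a}
$$

in probability. By monotonicity the convergence is locally uniform in $y$. Hence $(C_r/p_r)^{1/a}$ equals $(1+o_P(1))Z_{(r)}'b$ times a positive factor common to all $r$. Regressing these values on the $Z_{(r)}$ and taking ratios estimates $b/b_0$ consistently.

*Necessity for $a\le1$.* Suppose that $n=O(n_a)$ along a subsequence. A consistent estimator converges to $b/b_0$ under $\bar{\mathsf P}_b$, by dominated convergence. By Lemma 6.1 it also converges to $b/b_0$ under $\mathsf P_*$. This cannot hold for two different values of $b/b_0$. ∎

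## 7 Application

Rockova and Lesaffre (2014) introduce the factor $g=n^{-2}$ to obtain an oracle property for a fixed coefficient vector, and use it with $a=5$ in their data analysis. If the rescaled hierarchy is taken as the model for the data, it has the following limitation.

**Corollary 7.1.** *Assume Condition Z, $a\ge2$ and $g=n^{-2}$. For no sequence $n,p\to\infty$ is there an estimator of $b/b_0$ that is consistent for every fixed $b$, even when $\sigma$ is known.*

*Proof.* For $b$ in a box, $s_j\asymp n/(n^2+p)$, so

$$
\sum_ji_a(s_j)\le\frac{Cpn^2}{(n^2+p)^2}\le C.
$$

If $n\ge\log^2p$, then (5) holds and the argument around (14) applies. Otherwise, add observations up to $\lceil\log^2p\rceil$ without changing $g$. Then $s_j\asymp(\log^2p)/p$, and the same argument applies. ∎

Their glioblastoma study has $n=50$ and $p=1533$. With equal scales, $\mu s_j\le n/p$, so for $a\geq 2$ formula (2) gives at most $5.4\times10^{-4}$ units of information per gene. For a pathway of 100 genes, this corresponds to a standard error above 4 for the logarithm of its scale. The figure is only an illustration: it is a leading asymptotic term, and expression measurements are correlated.

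## 8 Discussion

The shape of the NEG prior is usually chosen to control the bias of large effects. In the setting studied here, it also determines where the information about pathways lies. For $a\ge2$ it lies in the slight inflation of all marginal scores, and for $1<a<2$ it lies in the few scores that stand out from the noise. Under the assumptions of Theorem 5.1, no joint fit of the two regression layers improves on these summaries to first order in estimating the relative weights.

Several questions remain open. For $a\le1$ we have determined the sample size threshold, but not the optimal rate above it. We have assumed independent Gaussian predictors, a known shape and a correctly specified hierarchy. Finally, the lower bounds apply to the joint posterior mode computed by the EM algorithm, but we make no claim that it attains them.

## Appendix A: Proof of Lemma 4.1

(a) We may assume $\varepsilon<1$. Choose $K$ with $\mathsf E\min(T,K)\ge(1-\varepsilon/2)\mu$, and let

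$$
M=\sum_{l\ne j,k}s_l\min(T_l,K)\,x_lx_l'.
$$

For a unit vector $u$, the variable $u'Mu$ is a sum of at most $p$ independent terms with subexponential norms $O(s)$. Since $ps\le Cn$, Bernstein's inequality gives

$$
\mathsf P\{|u'(M-\mathsf EM)u|>\varepsilon n/8\}\le2e^{-cn/s}.
$$

Take a union bound over a $1/4$-net of the sphere with at most $9^n$ points. Since $s\to0$, we obtain $\|M-\mathsf EM\|\le\varepsilon n/4$ with probability at least $1-e^{-cn}$. The claim follows from

$$
\Sigma_{jk}\succeq\sigma^2I+M,\qquad \sigma^2I+\mathsf EM\succeq\{(1-\varepsilon/2)n-2\mu s\}I.
$$

(b) Each high-probability bound below fails with probability at most $e^{-cn}$. Let $\mathcal B=\{l\ne j,k:t_l>1\}$. We have $\mathsf E|\mathcal B|\le ps^a=o(n)$ and $\mathsf E\sum_l\min(t_l,1)\le n$. Chernoff's inequality gives $|\mathcal B|\le n/2$ and $\sum_l\min(t_l,1)\le2n$.

Let $u$ be the unit vector along the projection of $x_j$ onto the orthogonal complement of $\{x_l:l\in\mathcal B\}$. Given $T$, this vector is independent of the other columns in $\Sigma_{jk}$. Tail bounds for chi-squared and weighted chi-squared variables give

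$$
(u'x_j)^2\ge n/4,\qquad u'\Sigma_{jk}u=\sigma^2+\sum_{l\notin\mathcal B\cup\{j,k\}}t_l(u'x_l)^2\le5n .
$$

By Cauchy–Schwarz, $x_j'\Sigma_{jk}^{-1}x_j\ge1/20$. The same holds for $x_k$, so $|\rho_{jk}|\le20\,|x_j'\Sigma_{jk}^{-1}x_k|$.

Given $(\Sigma_{jk},x_j)$, the variable $x_j'\Sigma_{jk}^{-1}x_k$ is centered normal. By (a) and $\|x_j\|^2\le2n$, its variance is at most $8/n$. Both claims follow, because $|\rho_{jk}|\le1$ on the exceptional events. ∎

## Appendix B: Proof of Lemma 6.1

Write $Y=\sigma(X\beta+\epsilon)$, where $\epsilon$ is standard normal and now $\beta_j=(Z_j'b)^{1/2}\xi_j$. Let $B_1\ge\dots\ge B_p$ be the ordered values of $\beta_j^2$, and put $V_m=1+\sum_{i>m}B_i$. With $\omega$ as in Section 6, we have $n\le C\omega\log p$. We find an event of nonvanishing probability on which $Y$ is nearly independent of $X$.

*Step 1: an event without dominant effects.* There is a constant $A$ such that, for every fixed large integer $K$, the following event $\mathcal E$ has probability bounded away from zero for large $p$:

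$$
B_i\le A\Big(\frac p{i+K}\Big)^{1/a}\quad(i\le p),\qquad
B_i\ge A^{-1}\Big(\frac p{i+K}\Big)^{1/a}\quad(i\le\sqrt p).
$$

To see this, note that the upper $t$-quantile of $\xi^2$ is at most $Ct^{-1/a}$, and at least $ct^{-1/a}$ for $t\le1/2$. The values $Z_j'b$ are bounded above and below. Uniform order statistics can be written as $\Gamma_i/\Gamma_{p+1}$, where the $\Gamma_i$ are partial sums of independent standard exponentials and $\Gamma_{p+1}/p\to1$. It thus suffices that

$$
(i+K)/2\le\Gamma_i\le2(i+K)\quad\text{for all }i
$$

has positive probability. This follows by requiring $\Gamma_1\in[K+1,K+2]$ and applying the strong law to the later increments.

On $\mathcal E$, for $0\le m\le p^{1/4}$ and large $p$, summing the lower bounds gives

$$
V_m\ge c\,\omega\,(m+K)\Big(\frac p{m+K}\Big)^{1/a}.
$$

For $m\ge1$ it follows that $V_{m-1}/V_m=1+B_m/V_m\le1+C/\{\omega(m+K)\}$, with $C$ independent of $K$. Hence $\log(V_0/V_m)\le(C/\omega)\log(1+m/K)$. Fixing $K$ large enough, we obtain

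$$
(V_0/V_m)^n\le p^{m/4},\qquad V_m/V_0\ge(1+m)^{-C}\qquad(0\le m\le p^{1/4}). \tag{15}
$$

Moreover, on $\mathcal E$ the ratio $V_0/(\omega p^{1/a})$ lies in a fixed compact subset of $(0,\infty)$.

*Step 2: a second moment bound.* Condition on the unordered magnitudes $|\beta_j|$ within each class, and suppose that they satisfy $\mathcal E$. The vector $u=\beta/\sqrt{V_0}$ is then uniformly permuted within classes and has independent random signs.

Put $\tilde Y=Y/(\sigma\sqrt{V_0})$. Given $u$, the rows of $(\tilde Y,X)$ are independent centered normal vectors with covariance

$$
\begin{pmatrix}1&u'\\u&I\end{pmatrix}.
$$

For covariances $I+H$ and $I+\tilde H$ with $\|H\|,\|\tilde H\|<1$, the likelihood ratios against the standard normal law have inner product $\det(I-H\tilde H)^{-1/2}$. Here this equals $(1-u'\tilde u)^{-1}$. The chi-squared divergence of the conditional law of $(\tilde Y,X)$ from the standard Gaussian law is therefore

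$$
\mathsf E(1-u'\tilde u)^{-n}-1,
$$

where $\tilde u$ is an independent copy of $u$.

Let $M=\lfloor p^{1/4}\rfloor$. Let $\nu$ count the positions that are among the $M$ largest in absolute value for both $u$ and $\tilde u$. By Condition Z,

$$
\mathsf P(\nu\ge m)\le M^m(M/\min_rp_r)^m\le(Cp^{-1/2})^m.
$$

By Cauchy–Schwarz, these positions contribute at most $1-V_\nu/V_0$ to $u'\tilde u$. Given the permutations, the remaining contribution $\rho$ is a Rademacher sum whose squared coefficients add to at most $2/M$. Hoeffding's inequality gives $\mathsf P(\rho>p^{-1/10})\le\exp(-cp^{1/20})$.

We always have $(1-u'\tilde u)^{-n}\le V_0^n\le\exp(C\log^3p)$. The events $\rho>p^{-1/10}$ and $\nu>\log^3p$ therefore contribute $o(1)$ to the expectation. Outside them, (15) gives

$$
1-u'\tilde u\ge(1-p^{-1/20})V_\nu/V_0.
$$

Consequently,

$$
\mathsf E(1-u'\tilde u)^{-n}\le(1+o(1))\sum_{m\ge0}(Cp^{-1/4})^m+o(1)=1+o(1).
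$$

The conditional law of $(\tilde Y,X)$ is thus within $o(1)$ of the standard Gaussian law in total variation, uniformly on $\mathcal E$.

*Step 3: removing the scale.* We have $Y=(\omega p^{1/a})^{1/2}\,U\tilde Y$, where $U=\sigma\{V_0/(\omega p^{1/a})\}^{1/2}$. Given the magnitudes, $U$ is independent of $(\tilde Y,X)$. On $\mathcal E$ its density is uniformly bounded below on $[1,2]$.

Let $\mathsf P_*$ be the law of $(Y,X)$ when $\tilde Y$ and $X$ are independent standard Gaussian and $U$ is independent and uniform on $[1,2]$. This law does not depend on $b$. Integrating over $\mathcal E$ gives $\bar{\mathsf P}_b(E)\ge c(b)\mathsf P_*(E)-o(1)$, as required. ∎
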